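# Sharp residual floor of a three-term derivative-free projection method for inconsistent Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how closely the three-term projection method of Liu and Du approaches the least residual of a monotone equation without solutions. Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, let $\delta=\inf\|F\|\in(0,1]$, and let $\sigma$ be the line search constant. The lower limit of the residual at the accepted trial points is at most $((4L^2-1)_+\delta^2/\sigma)^{1/3}+O(\delta)$. The first term can be dropped if $n\le2$ or $F$ is a gradient. For every $L>1/2$, $n\ge3$ and sufficiently small $\delta$, we construct an equation on which all computed residuals stay above a multiple of $\delta^{2/3}$. Thus the exponent, the threshold $L=1/2$ and the dimension three are sharp. The coefficient is asymptotically exact as $L\downarrow1/2$.

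**Keywords** Nonlinear monotone equations, derivative-free projection method, inconsistent system, least residual, lower bound

## 1 Introduction

We study the system of equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous with constant $L$ and monotone, that is,
$$\langle F(x)-F(y),x-y\rangle\ge0,\quad\forall x,y\in\mathbb R^n.\tag{1.2}$$
Our concern is the case in which the least residual
$$\delta=\inf_{x\in\mathbb R^n}\|F(x)\|\tag{1.3}$$
is small but positive. A solvable system, such as a singular linear one, can become of this kind after an arbitrarily small change in its right-hand side. One would then like a method to reach a residual comparable with $\delta$.

Many methods for large systems (1.1) combine the hyperplane projection of Solodov and Svaiter [14] with a conjugate gradient direction; see Cheng [7] and Li and Li [11]. Later work treats Anderson acceleration [9], convergence without Lipschitz continuity [8], and residual complexity [10]. These analyses concern solvable equations. For the related hybrid projection-proximal method, the iterates are known to be unbounded when there is no solution [15].

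More is known for iterations of a single firmly nonexpansive mapping. By results of Pazy [13] and Bruck and Reich [6], the residuals of the exact proximal point method with a fixed parameter tend to $\delta$. The same theory underlies infeasibility detection for splitting methods [2, 3]. It does not apply to conjugate gradient projection methods, whose steps depend on a line search and on earlier directions. To our knowledge, the dependence of their limiting residual on $\delta$ has not been determined.

Recently, Liu and Du [12] proposed a projection method based on a three-term direction of Andrei [1]. They proved $\liminf\|F(x_k)\|=0$ by an argument that uses a solution of (1.1). We show that for $0<\delta\le1$ the accepted trial points $z_k$ of their method satisfy
$$\liminf_{k\to\infty}\|F(z_k)\|\le(\Gamma\delta^2)^{1/3}+C\delta,\qquad \Gamma=\frac{(4L^2-1)_+}{\sigma}.\tag{1.4}$$
Here $a_+=\max\{a,0\}$, and $C$ depends only on $L$ and the parameters of the method. The first term is unnecessary if $n\le2$ or $F$ is a gradient.

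Our main result is a matching lower bound. For $L>1/2$, $n\ge3$ and small $\delta$, the residual can stay at order $\delta^{2/3}$ forever, so the method does not approximate the least residual within any constant factor. The threshold $1/2$ comes from the particular direction of [12], which approaches $-2F(x_k)$ when the iterates move slowly. We show that the coefficient in (1.4) is asymptotically exact as $L\downarrow1/2$. For larger $L$ we determine the order in $\delta$, but not the best coefficient.

## 2 Derivative-free projection method

In Sections 2 and 3 we assume:

**(H)** $F$ is monotone, $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$, and $\delta>0$.

Write $F_k=F(x_k)$. Since $F$ never vanishes, the exact stopping tests of [12] are omitted.

**Algorithm 2.1** [12]

Step 0: Choose $x_0\in\mathbb R^n$, $\sigma,\beta\in(0,1)$ and $t\ge0$. Put $d_0=-F_0$ and $k=0$.

Step 1: Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
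$$-F(x_k+\alpha d_k)^{\mathrm T}d_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2.\tag{2.1}$$

Step 2: Put $z_k=x_k+\alpha_kd_k$ and
$$x_{k+1}=x_k-\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}F(z_k).\tag{2.2}$$

Step 3: With $y_k=F_{k+1}-F_k$ and $W_k=\|d_k\|^2+(d_k^{\mathrm T}y_k)_+$, put
$$d_{k+1}=-F_{k+1}+\beta_{k+1}d_k+\theta_{k+1}(d_k+y_k),\tag{2.3}$$
where
$$\beta_{k+1}=\frac1{W_k}\Big(y_k-\frac{t\|y_k\|^2}{W_k}d_k\Big)^{\mathrm T}F_{k+1},\qquad\theta_{k+1}=-\frac{F_{k+1}^{\mathrm T}d_k}{W_k}.$$

Step 4: Increase $k$ by one and return to Step 1.

**Note 2.1** The printed definitions of $y_k$ and $t_k$ in [12] each contain a sign misprint. We use the signs required by (2.6) and (3.8) of that paper. Our $W_k$ is then its $d_k^{\mathrm T}\omega_k$.

We use the notation
$$e_k=x_k-z_k,\quad p_k=F(z_k),\quad s_k=\frac{p_k^{\mathrm T}e_k}{\|p_k\|},\quad\lambda_k=\frac{s_k}{\|p_k\|}.\tag{2.4}$$
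Thus $x_{k+1}=x_k-\lambda_kp_k$ and $s_k=\|x_{k+1}-x_k\|$. If $F_k^{\mathrm T}d_k<0$, the line search ends by continuity, and (2.1) and (H) give
$$\sigma\|e_k\|^2\le s_k\le\|e_k\|\le\frac1\sigma,\qquad\|y_k\|\le Ls_k\le L\|d_k\|.\tag{2.5}$$
The letter $C$ denotes positive constants that depend only on $L,\sigma,\beta,t$ and may change from line to line.

The next theorem refines the descent property in [12, Theorem 2.1] by controlling the part of $d_k$ orthogonal to $F_k$.

**Theorem 2.1** *Under* (H), *Algorithm* 2.1 *is well defined, and*
$$d_k=-m_k(F_k+h_k),\qquad h_k^{\mathrm T}F_k=0,\qquad1\le m_k\le\frac{\|d_k\|}{\|F_k\|}\le M,\tag{2.6}$$
*where $M=2+2L+tL^2$, $m_0=1$ and $h_0=0$. Moreover,*
$$m_{k+1}=1+\Big(1+\frac{t\|y_k\|^2}{W_k}\Big)\frac{(F_{k+1}^{\mathrm T}d_k)^2}{W_k\|F_{k+1}\|^2}\le2+\frac{t\|y_k\|^2}{\|d_k\|^2},\tag{2.7}$$
$$\|h_{k+1}\|\le\tfrac12\|h_k\|+(1+L)(3+\sqrt t)\|y_k\|.\tag{2.8}$$

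*Proof* Suppose that (2.6) holds at index $k$, so that (2.5) holds too. Drop the index $k$ and mark the index $k+1$ by a prime. Put $g=W^{-1/2}(1+t\|y\|^2/W)^{1/2}$. Then (2.3) reads
$$d'=-F'+\frac{(y^{\mathrm T}F')d-(d^{\mathrm T}F')y}{W}-g^2(d^{\mathrm T}F')d.$$
The middle term is orthogonal to $F'$. Since $W\ge\|d\|^2$, its norm is at most $2\|F'\|\|y\|/\|d\|$. Taking the inner product with $F'$ gives (2.7), and taking norms gives $\|d'\|\le M\|F'\|$. This proves (2.6) at index $k+1$.

Let $P$ be the orthogonal projector onto the complement of $F'$, and let $c=|d^{\mathrm T}F'|/\|F'\|$. We have $h'=-Pd'/m'$ and $m'=1+g^2c^2\ge2gc$. Also $\|F'\|\le(1+L)\|d\|$ and $g\|d\|\le1+\sqrt t\|y\|/\|d\|$. Hence
$$\|h'\|\le2(1+L)\|y\|+\frac g2\|F'\|\|Pd\|\le(1+L)\Big(2+\frac{\sqrt t}2\Big)\|y\|+\frac{\|F'\|\|Pd\|}{2\|d\|}.$$
Finally, $\|d\|\ge m\|F\|$ and $Pd=-mP(h-y)$ imply
$$\frac{\|F'\|\|Pd\|}{\|d\|}\le\frac{\|Pd\|}{m}+\|y\|\le\|h\|+2\|y\|.$$
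This proves (2.8). □

**Note 2.2** Put $r_k=\|h_k\|+s_{k-1}$, with $s_{-1}=0$. From (2.5), (2.7) and $\|F_{k+1}\|\le(1+L)\|d_k\|$ we obtain
$$(m_k-2)_+\|F_k\|\le Cr_k,\qquad(m_k-2)_+\|F_k\|^2\le Cr_k^2.\tag{2.9}$$
For a real sequence $a=\{a_k\}$, write $[a]_N=(N^{-1}\sum_{k<N}a_k^2)^{1/2}$. Minkowski's inequality and (2.8) give $[\|h\|]_N\le\frac12[\|h\|]_N+C[s]_N$. Therefore
$$[r]_N\le C[s]_N.\tag{2.10}$$

## 3 Upper bound for the limiting residual

The first lemma is the usual backtracking estimate, as in [12, Lemma 3.1], in a form that does not need bounded iterates.

**Lemma 3.1** *Under* (H),
$$\alpha_k\ge\frac1{C(1+\|F_k\|)},\qquad\min\{1,\|F_k\|\}+\min\{1,\|p_k\|\}\le C\|e_k\|.\tag{3.1}$$

*Proof* If $\alpha_k<1$, the point $z'=x_k+\beta^{-1}\alpha_kd_k$ was rejected. Hence
$$\|F_k\|^2\le-F_k^{\mathrm T}d_k\le(L+\sigma\|F(z')\|)\beta^{-1}\alpha_k\|d_k\|^2.$$
Here $\|d_k\|\le M\|F_k\|$, and $\|F(z')\|\le\|F_k\|+L/(\sigma\beta)$ by (2.5). This gives the first estimate. The second follows from $\|e_k\|\ge\alpha_k\|F_k\|$ and $\|p_k\|\le\|F_k\|+L\|e_k\|$. □

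The threshold $L=1/2$ enters through the following lemma.

**Lemma 3.2** *Under* (H),
$$\min\{1,\|p_k\|\}\le\tfrac12\sqrt{\Gamma s_k}+C(s_k+r_k).\tag{3.2}$$

*Proof* If $\|F_k\|\ge1$, then $s_k\ge\sigma\|e_k\|^2\ge1/C$ by (3.1), and (3.2) follows.

Otherwise $\alpha_k\ge1/C$. Since $F_k=e_k/(\alpha_km_k)-h_k$, we have
$$p_k^{\mathrm T}F_k\le C\|p_k\|(s_k+r_k).$$
By (2.6), (2.9) and $\alpha_k\le1$,
$$\tfrac14\|e_k\|^2-\|F_k\|^2\le\tfrac14(m_k^2-4)\|F_k\|^2+\tfrac14m_k^2\|h_k\|^2\le Cr_k^2.$$
Expand $\|p_k-F_k\|^2\le L^2\|e_k\|^2$ and insert these two estimates. Using $\|e_k\|^2\le s_k/\sigma$, we get
$$\|p_k\|^2\le C\|p_k\|(s_k+r_k)+\tfrac14\Gamma s_k+Cr_k^2.$$
For nonnegative numbers, $X^2\le bX+c$ implies $X\le b+\sqrt c$. This proves (3.2). □

We use three standard facts [4, Chapters 18, 20 and 21]. For a continuous monotone $F$ on $\mathbb R^n$, the mapping $I+\lambda F$ is bijective for every $\lambda>0$. The closure of the range of $F$ is convex. If $F$ is also an $L$-Lipschitz gradient, then $\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2/L$ (the Baillon–Haddad theorem).

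Let $v$ be the element of least norm in the closure of the range. Then
$$\|v\|=\delta,\qquad v^{\mathrm T}F(x)\ge\delta^2,\qquad\|F(x)-v\|^2\le\|F(x)\|^2-\delta^2.\tag{3.3}$$

In place of a solution, we compare the iterates with an exact proximal sequence. Comparisons of this kind are classical for proximal methods with errors; see [5].

**Lemma 3.3** *Assume* (H) *and let $\eta>0$. Choose $w_0$ with $\|F(w_0)\|^2\le\delta^2+\eta^2$, and define*
$$w_{k+1}+\lambda_kF(w_{k+1})=w_k,\qquad q_k=F(w_{k+1}),\qquad\Delta_k=(p_k-q_k)^{\mathrm T}(z_k-w_{k+1})\ge0.$$
*Then $\|F(w_k)-v\|\le\eta$ for all $k$, and*
$$\|x_{k+1}-w_{k+1}\|^2+s_k^2+2\lambda_k\Delta_k\le\|x_k-w_k\|^2+2\lambda_kq_k^{\mathrm T}e_k.\tag{3.4}$$

*Proof* Monotonicity gives $(F(w_k)-q_k)^{\mathrm T}q_k\ge0$. So $\|F(w_k)\|$ is nonincreasing, and (3.3) proves the first assertion.

Next, $x_k-w_k=x_{k+1}-w_{k+1}+\lambda_k(p_k-q_k)$. The vector $x_{k+1}-z_k=e_k-\lambda_kp_k$ is orthogonal to $p_k$. Expanding the square therefore gives
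$$\|x_k-w_k\|^2-\|x_{k+1}-w_{k+1}\|^2=2\lambda_k\Delta_k-2\lambda_kq_k^{\mathrm T}e_k+s_k^2+\lambda_k^2\|q_k\|^2,$$
which implies (3.4). □

**Lemma 3.4** *Assume* (H) *and put $\Lambda_N=\sum_{k<N}\lambda_k$. Then $\Lambda_N\to\infty$ and $x_N/\Lambda_N\to-v$. As $k\to\infty$,*
$$v^{\mathrm T}F_k=\delta^2+o(\|F_k\|),\qquad v^{\mathrm T}p_k=\delta^2+o(\|p_k\|),\tag{3.5}$$
$$|v^{\mathrm T}e_k|\le2\delta^2+C\delta r_k+o(1).\tag{3.6}$$

*Proof* Lemma 3.3 and (2.5) give
$$\|x_N-w_N\|^2\le\|x_0-w_0\|^2+\frac{2(\delta+\eta)}\sigma\Lambda_N,\qquad\|w_N-w_0+\Lambda_Nv\|\le\eta\Lambda_N.$$
If $\Lambda_N$ were bounded, then $x_k$, $z_k$ and $p_k$ would be bounded. But $s_k$ is bounded away from zero by (2.5), (3.1) and $\delta>0$. So $\lambda_k$ would be bounded away from zero, a contradiction. Thus $\Lambda_N\to\infty$ and $\limsup\|x_N/\Lambda_N+v\|\le\eta$. Since $\eta$ is arbitrary, $x_N/\Lambda_N\to-v$.

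Let $\xi_k$ be $x_k$ or $z_k$. In both cases $(\xi_k-w_0)/\Lambda_k\to-v$. Divide $(F(\xi_k)-F(w_0))^{\mathrm T}(\xi_k-w_0)\ge0$ by $\Lambda_k$. Using (3.3) and $\|F(\xi_k)\|\ge\delta$, we obtain
$$0\le v^{\mathrm T}F(\xi_k)-\delta^2\le(\eta+o(1))\|F(\xi_k)\|.$$
This holds for every $\eta>0$, which proves (3.5).

Since $\alpha_km_k\|F_k\|\le\|e_k\|\le1/\sigma$, it follows that
$$v^{\mathrm T}e_k=\alpha_km_k(\delta^2+v^{\mathrm T}h_k)+o(1).$$
By (2.9), $m_k\delta^2\le2\delta^2+\delta(m_k-2)_+\|F_k\|\le2\delta^2+C\delta r_k$. This proves (3.6). □

**Theorem 3.1** *Assume* (H) *and $\delta\le1$. For every initial point, Algorithm* 2.1 *satisfies*
$$\delta\le\liminf_{k\to\infty}\|F(z_k)\|\le(\Gamma\delta^2)^{1/3}+C\delta,\tag{3.7}$$
*where $C$ depends only on $L,\sigma,\beta,t$. If $L\le1/2$, or $n\le2$, or $F$ is a gradient, the lower limit is at most $C\delta$.*

*Proof* The left inequality is immediate. Fix $0<\varepsilon<\liminf\|p_k\|$. It suffices to prove the upper bounds for $\varepsilon$.

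For all large $k$ we have $\lambda_k\le s_k/\varepsilon$. By (3.6) and $\|q_k-v\|\le\eta$, we also have
$$q_k^{\mathrm T}e_k\le2\delta^2+C\delta r_k+2\eta/\sigma$$
for all large $k$. Sum (3.4), and estimate $\sum s_kr_k$ by the Cauchy–Schwarz inequality and (2.10). For a constant $C_1=C_1(L,\sigma,\beta,t)$, this gives
$$\Big(1-\frac{C_1\delta}\varepsilon\Big)\sum_{k<N}s_k^2+2\sum_{k<N}\lambda_k\Delta_k\le4\Big(\delta^2+\frac\eta\sigma\Big)\Lambda_N+O(1),\tag{3.8}$$
where $O(1)$ is bounded in $N$.

We may assume $E:=\varepsilon-C_1\delta\ge3\delta$, since otherwise all the bounds hold. Put $\bar s=\limsup_N[s]_N$. Insert $\Lambda_N\le N[s]_N/\varepsilon+O(1)$ in (3.8) and divide by $N$. Letting $N\to\infty$ and then $\eta\to0$, we find
$$\bar s\le\frac{4\delta^2}E\le2\delta.\tag{3.9}$$
On the other hand, $[\sqrt s\,]_N\le[s]_N^{1/2}$. So (3.2), (2.10) and Minkowski's inequality give
$$\min\{1,\varepsilon\}\le\tfrac12\sqrt{\Gamma\bar s}+C\bar s.\tag{3.10}$$

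If $\varepsilon>1$, then (3.10) forces $\bar s\ge1/C$. By (3.9), $E\le C\delta^2\le C\delta$, and all the bounds hold.

Now let $\varepsilon\le1$. Then (3.9) and (3.10) give
$$\varepsilon\le\sqrt{\Gamma\delta^2/E}+C\delta.$$
If $E>(\Gamma\delta^2)^{1/3}$, this proves (3.7). Otherwise (3.7) follows from $\varepsilon=E+C_1\delta$. The case $L\le1/2$ is included, since then $\Gamma=0$.

Suppose that $n\le2$. By (3.5) and $\varepsilon\ge3\delta$, the inner product of the unit vectors $p_k/\|p_k\|$ and $v/\delta$ lies in $[0,1/2]$ for large $k$. This is impossible if $n=1$. If $n=2$, these vectors form a basis whose Gram matrix has least eigenvalue at least $1/2$. Hence, by (3.6),
$$\|e_k\|\le\sqrt2\big(s_k+|v^{\mathrm T}e_k|/\delta\big)\le C(\delta+s_k+r_k)+o(1).$$
Now (3.1), (2.10) and (3.9) give $\varepsilon\le C(\delta+\bar s)\le C\delta$.

Suppose finally that $F$ is a gradient, and take $\eta<\delta$. For large $k$,
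$$\Delta_k\ge\|p_k-q_k\|^2/L\ge(\varepsilon-\delta-\eta)^2/L.$$
Divide (3.8) by $\Lambda_N$, and let $N\to\infty$ and then $\eta\to0$. We obtain $\varepsilon\le(1+\sqrt{2L})\delta$. □

**Note 3.1** Theorem 3.1 is false with $x_k$ in place of $z_k$. Take $\delta<1/(2\sigma)$, $F(\tau,u)=(-\delta,u_+)$ on $\mathbb R^2$, and $x_0=(0,a)$, where $a>0$ and $\delta^2+a^2=\delta/(2\sigma)$. Direct substitution gives $\alpha_k=1$, $p_k=(-\delta,0)$ and $F_k=F_0$ for all $k$, with $d_k=-2F_0$ for $k\ge1$. Thus $\|F_k\|=\sqrt{\delta/(2\sigma)}$ for all $k$.

## 4 Lower bound in dimension three

In the example below, the iterates wind around an axis while drifting along it. Apart from its small axial component, $F$ is nearly radial at $x_k$ and nearly tangential at $z_k$. Each tangential step moves the iterate slightly outwards, which prevents it from approaching the axis.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, where $\langle u,u'\rangle=\operatorname{Re}(u\overline{u'})$. Write points as $(\tau,u)$, and put $\hat u=u/|u|$. Fix $\eta\in(0,1/10]$. For a small $\kappa\in(0,1/2]$, set
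$$K=2(3+\sqrt t),\quad R=\frac{100K}\eta,\quad\nu=\kappa^3,\quad\ell=2-6\nu,\quad L=\frac12+\frac{(1+2\eta)\kappa^2}4.\tag{4.1}$$

Define three continuous functions on $[0,\infty)$, each affine between the two intervals indicated:

- $A=0$ on $[0,R]$ and $A=1$ on $[R+\ell,\infty)$;
- $B=\kappa/R$ on $[0,R+\eta]$ and $B=0$ on $[R+\ell,\infty)$;
- $\varphi=0$ on $[0,R-4\nu]$ and $\varphi=1/R$ on $[R-3\nu,\infty)$.

With $\omega=(1-\eta)/(\kappa R)$, put
$$G(u)=A(|u|)\hat u+\mathrm iB(|u|)u,\qquad H(u)=\varphi(|u|)\hat u+\mathrm i\omega u,\tag{4.2}$$
where $G(0)=H(0)=0$. For $\mu>0$, define
$$F^\mu(\tau,u)=\big(-\mu,\ G(u)+\mu^2H(u)\big).\tag{4.3}$$

**Lemma 4.1** *There is $\kappa_0\in(0,1/2]$, depending only on $\eta$ and $t$, such that for $0<\kappa\le\kappa_0$,*
$$L\le1,\qquad4L^2-1\le(1+3\eta)\kappa^2.\tag{4.4}$$
*For each such $\kappa$ and all sufficiently small $\mu$, the mapping $F^\mu$ is monotone and $L$-Lipschitz, and $\min\|F^\mu\|=\mu$.*

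*Proof* The inequalities (4.4) follow from (4.1) for small $\kappa$.

The mapping $G$ is continuous, and it is smooth away from three circles. At radius $\rho>0$, its Jacobian in the frame $(\hat u,\mathrm i\hat u)$ is
$$DG=\begin{pmatrix}A'&-B\\B+\rho B'&A/\rho\end{pmatrix}.$$
Since $A,A'\ge0$, the symmetric part is positive semidefinite whenever $4AA'\ge\rho^3B'^2$. Where $B'\ne0$, the left side is at least $4\eta/\ell^2\ge\eta$, and the right side is $O(\kappa^2)$ for fixed $\eta,t$. So the condition holds for small $\kappa$.

For $\rho<R$ and for $\rho>R+\ell$, we have $\|DG\|\le1/R$. For $R<\rho<R+\ell$, split $DG$ into a multiple of a rotation and a multiple of a reflection. This gives
$$\|DG\|\le\tfrac12\sqrt{(1/\ell+A/\rho)^2+(2B+\rho B')^2}+\tfrac12\sqrt{(1/\ell-A/\rho)^2+(\rho B')^2}.$$
Because $B\ge0\ge B'$, both $|2B+\rho B'|$ and $|\rho B'|$ are at most
$$Q=\frac{(R+2)\kappa}{R(\ell-\eta)}.$$
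Using $\sqrt{X^2+Q^2}\le X+Q^2/(2X)$ for $X>0$, we obtain
$$\|DG\|\le\frac1\ell+\frac{Q^2}{1-2/R}=\frac12+\frac{(1+2/R)^2}{(1-\eta/2)^2(1-2/R)}\cdot\frac{\kappa^2}4+O(\kappa^3).$$
Since $\eta\le1/10$ and $2/R\le\eta/300$, the coefficient of $\kappa^2/4$ is less than $1+2\eta$. Integration along segments now shows that, for small $\kappa$, the mapping $G$ is monotone and has Lipschitz constant strictly below $L$.

The mapping $H$ is Lipschitz. It is monotone, being the gradient of a convex radial function plus a skew linear mapping. Hence $F^\mu$ is monotone, and it is $L$-Lipschitz for small $\mu$. Finally, $\|F^\mu\|\ge\mu$, with equality when $u=0$. □

**Lemma 4.2** *Fix $0<\kappa\le\kappa_0$, and let $\mu$ be sufficiently small. Apply Algorithm* 2.1 *to $F^\mu$ with line search constant*
$$\sigma_\mu=(1-\eta)\mu^2/\kappa,$$
*from any $x_0=(\tau_0,u_0)$ with $R+3-4\nu<|u_0|<R+3-2\nu$. Then for all $k\ge0$,*
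$$\alpha_k=1,\qquad\|F^\mu(x_k)\|\ge1,\qquad\|F^\mu(z_k)\|\ge(1-\eta)\kappa.\tag{4.5}$$

*Proof* The constants in $O(\cdot)$ below depend on $\eta,t,\kappa$, but not on $\mu$, $k$ or $x_0$. Subscripts $\tau$ and $u$ denote components. Write $x_k=(\tau_k,u_k)$, and put
$$\mathcal I=[R+2-6\nu,\ R+2-\nu],\qquad Y=\frac{10\mu^2}{\kappa R}.$$
For $|u|\ge R+\ell$, and in particular for $|u|\in\mathcal I$,
$$F^\mu(\tau,u)=\big(-\mu,\ (1+\mu^2/R)\hat u+\mathrm i\mu^2\omega u\big).\tag{4.6}$$
This vector has norm at least $1$. We prove by induction that, for $k\ge1$,
$$|u_j|\in\mathcal I,\qquad\|y_{j-1}\|\le Y\qquad(1\le j\le k),\tag{4.7}$$
and verify (4.5) along the way. Since $F^\mu$ commutes with rotations about the $\tau$-axis, we may take $u_k=\rho>0$ when examining step $k$.

*The first step.* Here $d_0=-F_0$. The unit trial point has $u$-component
$$\zeta=\rho-1-\mu^2/R-\mathrm i\mu^2\omega\rho,$$
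so (4.6) applies there. The value $p$ of $F^\mu$ at this point is $F_0+O(\mu^2)$. Since $\sigma_\mu=O(\mu^2)$, the trial is accepted, and (4.5) holds for $k=0$. Moreover, $\lambda_0=1+O(\mu^2)$ and $u_1=\rho-1+O(\mu^2)$. Thus $|u_1|\in\mathcal I$.

The two terms in
$$\operatorname{Im}p_u=(1+\mu^2/R)\frac{\operatorname{Im}\zeta}{|\zeta|}+\mu^2\omega\operatorname{Re}\zeta$$
have opposite signs, and each has modulus at most $\mu^2\omega\rho$. Hence $|\hat u_1-1|\le|\operatorname{Im}u_1|/\operatorname{Re}u_1\le2\mu^2\omega$. By (4.6), $\|y_0\|\le4\mu^2\omega\le Y$. This proves (4.7) for $k=1$.

*The direction at step $k\ge1$.* Assume (4.7). Since $L\le1$, (2.8) gives
$$\|h_j\|\le2KY\qquad(0\le j\le k).\tag{4.8}$$
The vector $d_{k-1}$ is parallel to $F_{k-1}+h_{k-1}=F_k+O(\mu^2)$. Also $\|d_{k-1}\|\ge1$, so $W_{k-1}=\|d_{k-1}\|^2(1+O(\mu^2))$. By (2.7), $m_k=2+O(\mu^2)$. Therefore $e:=-d_k=m_k(F_k+h_k)$ satisfies
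$$e_\tau=-2\mu+O(\mu^2),\qquad e_u=2+O(\mu^2),$$
$$\operatorname{Im}e_u=2\mu^2\omega\rho+2\operatorname{Im}(h_k)_u+O(\mu^4).$$

*Acceptance of the unit step.* Put $\zeta=\rho-e_u$ and $p=F^\mu(x_k-e)$. Then $|\zeta|=\rho-2+O(\mu^2)$ lies in $[R-1,R]$. Hence
$$p=\big(-\mu,\ \mathrm i(\kappa/R+\mu^2\omega)\zeta+\mu^2\varphi(|\zeta|)\hat\zeta\big),\qquad(1-\eta)\kappa\le\|p\|\le\kappa+O(\mu^2).\tag{4.9}$$
Define $J=\langle p_u,e_u\rangle/\mu^2$. Since $\langle\mathrm i\zeta,e_u\rangle=\rho\operatorname{Im}e_u$,
$$J=2(1-\eta)\frac{\rho^2}{R^2}+\frac{2\kappa\rho}{R\mu^2}\operatorname{Im}(h_k)_u+2\varphi(|\zeta|)+O(\mu^2).$$
The first term differs from $2(1-\eta)$ by at most $10/R$. By (4.8), the second has modulus at most $80K/R$. The third is at most $2/R$. As $(12+80K)/R\le0.82\eta$, for small $\mu$ we have
$$2-3\eta\le J\le2-\eta,\qquad p^{\mathrm T}e=\mu^2(2+J+O(\mu)).\tag{4.10}$$
Consequently,
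$$p^{\mathrm T}e\ge\mu^2(4-3\eta+O(\mu)),\qquad\sigma_\mu\|p\|\|e\|^2\le\mu^2(4-4\eta+O(\mu^2)).$$
So (2.1) accepts $\alpha_k=1$, and (4.5) holds at index $k$. From (4.9) and (4.10) we also get
$$s_k\le5\mu^2/\kappa<\nu.\tag{4.11}$$

*The new radius.* We have $u_{k+1}=\rho-\lambda_kp_u$ and $\rho=\zeta+e_u$. Also $\lambda_k|p_u|^2=(1+O(\mu^2))p^{\mathrm T}e$. Thus
$$\begin{aligned}|u_{k+1}|^2-\rho^2&=\lambda_k\big(\lambda_k|p_u|^2-2\langle p_u,e_u\rangle-2\langle p_u,\zeta\rangle\big)\\&=\lambda_k\mu^2\big(2-J-2|\zeta|\varphi(|\zeta|)+O(\mu)\big).\end{aligned}$$
If $\rho\le R+2-5\nu$, then $\varphi(|\zeta|)=0$, and the radius increases by (4.10). If $\rho\ge R+2-2\nu$, then $\varphi(|\zeta|)=1/R$, and the radius decreases. In every case it changes by less than $\nu$, by (4.11). Hence $|u_{k+1}|\in\mathcal I$.

Finally, $u\mapsto\hat u$ is $(1/R)$-Lipschitz on $\{|u|\ge R\}$, because $R\hat u$ is the projection of $u$ onto the disc of radius $R$. By (4.6) and (4.11),
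$$\|y_k\|\le\Big(\frac{1+\mu^2/R}R+\mu^2\omega\Big)s_k\le\frac{2s_k}R\le Y.$$
This completes the induction. □

**Theorem 4.1** *Let $\sigma,\beta\in(0,1)$, $t\ge0$, $n\ge3$ and $\gamma\in(0,1)$. There is $L_*>1/2$, depending only on $\gamma$ and $t$, with the following property. For every $L\in(1/2,L_*]$ and all sufficiently small $\delta>0$, there is a monotone $L$-Lipschitz mapping $F$ on $\mathbb R^n$ with $\min\|F\|=\delta$ such that, from a nonempty open set of initial points, Algorithm* 2.1 *always accepts $\alpha_k=1$ and*
$$\min\{\|F(x_k)\|,\|F(z_k)\|\}\ge\gamma\Big(\frac{(4L^2-1)\delta^2}\sigma\Big)^{1/3},\quad\forall k\ge0.\tag{4.12}$$

*Proof* It suffices to take $n=3$, since $F$ can be extended by zero components. Choose $\eta\in(0,1/10]$ with $(1-\eta)^4/(1+3\eta)\ge\gamma^3$. Let $L_*$ be the value of $L$ in (4.1) for $\kappa=\kappa_0$. Each $L\in(1/2,L_*]$ then corresponds to some $\kappa\in(0,\kappa_0]$. Put
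$$a=\Big(\frac{(1-\eta)\delta^2}{\kappa\sigma}\Big)^{1/3},\qquad\mu=\frac\delta a,\qquad F(x)=aF^\mu(x/a).$$
Then $\sigma a=\sigma_\mu$, and $\mu\to0$ as $\delta\to0$. By Lemma 4.1, for small $\delta$ the mapping $F$ is monotone and $L$-Lipschitz, with $\min\|F\|=\delta$.

Multiplying points and function values by $a$ multiplies (2.2) and (2.3) by $a$. It multiplies the two sides of (2.1) by $a^2$ and $a^3$, respectively. So the run for $F$ with constant $\sigma$, started at $ax_0$, is $a$ times the run for $F^\mu$ with constant $\sigma_\mu$, started at $x_0$. By Lemma 4.2 and (4.4), the cube of the left side of (4.12) is at least
$$a^3(1-\eta)^3\kappa^3=(1-\eta)^4\frac{\kappa^2\delta^2}\sigma\ge\gamma^3\frac{(4L^2-1)\delta^2}\sigma.$$
This proves (4.12). □

**Note 4.1** In this example, $F+(\delta,0,0)$ vanishes on the $\tau$-axis. The equation is therefore a solvable one whose right-hand side has been changed by a vector of length $\delta$.

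## 5 Termination tests

Fix $\sigma,\beta,t$. Let $\Phi_{n,L}(\delta)$ be the supremum of $\liminf\|F(z_k)\|$ over all initial points and all monotone $L$-Lipschitz mappings on $\mathbb R^n$ with least residual $\delta$. The computations in [12] use the termination test
$$\min\{\|F(x_k)\|,\|F(z_k)\|\}\le\varepsilon.\tag{5.1}$$
The preceding theorems determine how much inconsistency this test tolerates.

**Corollary 5.1** *For fixed $n$ and $L>0$, as $\delta\downarrow0$,*
$$\Phi_{n,L}(\delta)=\begin{cases}\Theta(\delta),&n\le2\ \text{ or }\ L\le1/2,\\ \Theta(\delta^{2/3}),&n\ge3\ \text{ and }\ L>1/2.\end{cases}$$
*In the second case there are $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon>0$:*

(i) *if* (H) *holds with $\delta\le c_1\varepsilon^{3/2}$, then* (5.1) *is met after finitely many iterations from every initial point;*

(ii) *for some $F$ satisfying* (H) *with $\delta=c_2\varepsilon^{3/2}$, and a nonempty open set of initial points,* (5.1) *is never met.*

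*Proof* Theorem 3.1 gives the upper bounds and the first case. It also gives (i) whenever $\Gamma c_1^2<1$.

In the second case, apply Theorem 4.1 with $\gamma=1/2$ and Lipschitz constant $\min\{L,L_*\}$. The resulting mapping is $L$-Lipschitz, and both of its residual sequences stay at or above $c\delta^{2/3}$, with $c>0$ independent of $\delta$. This gives the lower bound, and it gives (ii) whenever $c\,c_2^{2/3}>1$. □

**Note 5.1** A small change in the line search removes the loss. Replace the factor $\|F(x_k+\alpha d_k)\|$ in (2.1) by $\max\{1,\|F(x_k+\alpha d_k)\|\}$; safeguarded factors of a similar kind appear in [16]. Then (2.5) remains valid, and Lemma 3.1 holds with a larger constant. The new line search and (3.1) give
$$s_k\ge\frac{\sigma\|e_k\|^2}{\min\{1,\|p_k\|\}}\ge\frac{\min\{1,\|p_k\|\}}C.$$
This is (3.2) with $\Gamma=0$, and the rest of Section 3 up to Theorem 3.1 is unchanged. Under (H) with $\delta\le1$, the modified method therefore satisfies $\liminf\|F(z_k)\|\le C\delta$ for every $n$ and $L$.
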